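\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\op}{o_{\mathrm{pr}}}
\newcommand{\Op}{O_{\mathrm{pr}}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\large\bf Hybrid likelihood without support conditions}

\begin{quotation}
\noindent{\it Abstract:}
D{\ae}hlen and Hjort proved that the maximum hybrid likelihood estimator is consistent and asymptotically normal under misspecification, provided that a Lagrange multiplier stays inside its domain. We remove this proviso for control parameters that are expectations, in any dimension. Consistency holds whatever the support of the data. Under a second moment condition and a rank condition, the estimator is root-$n$ consistent if and only if the population multiplier equation can be solved. When it cannot, we identify the leading term of the error as the solution of a quadratic programme determined by extreme observations. For a single control parameter we find the exact tail condition for normality in this case, and a transition from normal to Weibull limits. Finally, we let the nonparametric factor place mass anywhere in the sample space. The resulting estimator is root-$n$ consistent as soon as the control variables have a logarithmic moment, and we show that the original sandwich formula extends to it when the multiplier is on the boundary.

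\medskip
\noindent{\it Key words and phrases:} convex hull, empirical likelihood, extreme values, misspecification, unbounded estimating functions.
\end{quotation}

\section{Introduction and summary}

A wrong parametric model can give a poor estimate of the very quantity it was fitted for. One remedy is to penalize the likelihood when the model's value of that quantity disagrees with the data. The hybrid likelihood of \citet{HMV} uses empirical likelihood as the penalty. With $L_n^{\rm par}$ the likelihood of a model $f_\theta$, the maximum hybrid likelihood (MHL) estimator $\hat\theta$ maximizes
\begin{equation}\label{eq:h}
h_n(\theta)=(1-a)\log L_n^{\rm par}(\theta)+a\log\mathrm{EL}_n\{\mu(\theta)\}.
\end{equation}
Here $\mu$ is a control parameter defined by $\E\,m(Y,\mu)=0$, its value in the model is $\mu(\theta)$, and $a$ is the balance parameter.

The main theorem of \citet[Thm.~1]{DH} states that $\hat\theta$ is consistent for a least false value $\theta_0$ and asymptotically normal, also under a fixed misspecification. It assumes that the equation
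\begin{equation}\label{eq:mult}
\E\,\frac{m\{Y,\mu(\theta)\}}{1+\lambda^Tm\{Y,\mu(\theta)\}}=0
\end{equation}
has a solution $\lambda(\theta)$, and that the denominator is bounded away from zero for all $(\theta,\lambda)$ near $(\theta_0,\lambda(\theta_0))$. We call this the support condition. It fails, for instance, when the control is the mean of a variable ranging over the real line. D{\ae}hlen and Hjort single it out as the main limitation of their theory. In this article we dispense with it when $m(y,\mu)=g(y)-\mu$ for an arbitrary vector function $g$. This class contains their moment, probability and histogram controls, though not their regression controls.

Several earlier works bear on the problem. \citet{Sch} showed that the maximum empirical likelihood estimator can lose root-$n$ consistency when $m$ is unbounded. \citet{GC} studied one false constraint at a fixed parameter value. For data with two unbounded, light tails they found that the multiplier behaves like the reciprocal of a sample extreme, a phenomenon which reappears in our Theorem~\ref{thm:scalar}. The population problem behind \eqref{eq:mult} may have solutions with a singular part \citep{BL}. Its dual, including boundary multipliers, was analysed by \citet{HT10,HT15} for a bounded or semi-bounded scalar mean; see \citet{SA} for more general constraints. \citet{DA} prove a central limit theorem for the empirical optimal value in the bounded scalar case. For hybrid likelihood itself, \citet{DHH} consider the effect of estimating the balance parameter. We know of no limit theory for the MHL estimator under fixed misspecification without the support condition.

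Section~\ref{sec:EL} gives a dual form of empirical likelihood whose domain does not move with $\mu$, and defines a vector, the defect, which vanishes exactly when \eqref{eq:mult} can be solved. Section~\ref{sec:HL} contains our main result. The MHL estimator is consistent with or without a defect, and the defect decides whether its error is governed by an average or by extremes. In Section~\ref{sec:comp} we modify the nonparametric factor so that the root-$n$ rate holds in both cases. Examples follow in Section~\ref{sec:ex}, and the proofs are in the supplementary material.

\section{Empirical likelihood}\label{sec:EL}

Let $Y_1,\ldots,Y_n$ be independent copies of $Y\sim F$, and put $Z=g(Y)\in\R^q$. Throughout, $Z$ is not concentrated on a hyperplane and $\E\log(1+|Z|)<\infty$. We write $P_n$ for sample averages and set $\log w=-\infty$ for $w\le0$.

The empirical likelihood $\mathrm{EL}_n(\mu)$ is the maximum of $\prod_i nw_i$ over probability weights with $\sum_iw_iZ_i=\mu$, and zero if there are no such weights. Put $x(\mu)=(1,\mu^T)^T$ and $X=x(Z)$. The usual duality \citep{Owen} gives
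\begin{align}
D_n(\mu)=-n^{-1}\log\mathrm{EL}_n(\mu)
&=\sup_{\lambda\in\R^q}P_n\log\{1+\lambda^T(Z-\mu)\}\notag\\
&=1+\sup_{\beta\in\R^{q+1}}\{P_n\log\beta^TX-\beta^Tx(\mu)\}.\label{eq:Dn}
\end{align}
The last equality follows by optimizing over the scale of $\beta$. In this form the data and the parameter appear in separate terms.

Let $C$ be a closed convex set with $\Pr(Z\in C)=1$, and let $C_F$ be the smallest such set. Define the cone $\K=\{\beta:\beta^Tx(z)\ge0\text{ for all }z\in C\}$ and the function
\begin{equation}\label{eq:D}
D(\mu)=1+\sup_{\beta\in\K}\{\E\log\beta^TX-\beta^Tx(\mu)\}\in[0,\infty].
\end{equation}
By Lemma~\ref{lem:dual} in the supplementary material, for $\mu$ in the interior of $C$ the supremum is attained at a unique $\beta(\mu)$, and
\[
\beta(\mu)^TX=1+\lambda(\mu)^T(Z-\mu)>0\quad\text{a.s.},\qquad \lambda(\mu)=-\nabla D(\mu).
\]
When $C=C_F$, the function $D$ is the limit of $D_n$ there. Thus the multiplier $\lambda(\mu)$ is well defined even if \eqref{eq:mult} has no solution.

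Fix an interior point $\mu_0$, and write $x_0,\beta_0,\lambda_0$ for the corresponding values. Put
\begin{equation}\label{eq:xi}
\xi=X/\beta_0^TX,\qquad s=x_0-\E\,\xi,\qquad S=\E\,\xi\xi^T,
\end{equation}
whenever the expectations exist. We call $s$ the \emph{defect}. It is the part of the required moments $x_0$ which the reweighted measure $dF/\beta_0^TX$ fails to supply.

Since $\beta_0^Ts=0$, we have $s=0$ if and only if $\lambda_0$ solves \eqref{eq:mult} at $\mu_0$. Moreover, any solution of \eqref{eq:mult} with positive denominator gives a maximizer in \eqref{eq:D}, by the inequality $\log w\le w-1$. So the defect vanishes exactly when such a solution exists.

\section{Hybrid likelihood}\label{sec:HL}

Fix $a\in(0,1]$ and a model $f_\theta$, $\theta\in\Theta\subset\R^p$, with score function $u(y,\theta)$. The population version of $h_n/n$ is
\[
\Gamma(\theta)=(1-a)\,\E\log f_\theta(Y)-aD\{\mu(\theta)\}.
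\]
In this section $C=C_F$, and $\hat\theta$ is any maximizer of \eqref{eq:h}.

\subsection{The maximum hybrid likelihood estimator}

We use two sets of regularity conditions. Neither restricts the support of $Z$.
\begin{itemize}
\item[(A1)] The set $\Theta$ is compact, $\mu(\theta)$ and $\log f_\theta(y)$ are continuous in $\theta$, and $\E\sup_\theta|\log f_\theta(Y)|<\infty$. The function $\Gamma$ has a unique maximizer $\theta_0$, and $\mu_0=\mu(\theta_0)$ is interior to $C$.
\item[(A2)] The point $\theta_0$ is interior to $\Theta$, and $\E|u(Y,\theta_0)|^2<\infty$. Near $\theta_0$, the functions $\mu$ and $\log f_\theta(y)$ are twice continuously differentiable, $\partial u/\partial\theta$ has an integrable envelope, and $\Gamma(\theta)\le\Gamma(\theta_0)-c|\theta-\theta_0|^2$ for some $c>0$.
\end{itemize}
Let $\dot\mu$ be the $q\times p$ Jacobian of $\mu$ at $\theta_0$, and let $A$ be $\dot\mu$ with a row of zeros added on top. With $\ddot\mu_k$ the Hessian of the $k$th component of $\mu$ at $\theta_0$, put
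\[
J_0=-(1-a)\,\E\frac{\partial u}{\partial\theta}(Y,\theta_0)-a\sum_{k=1}^q\lambda_{0k}\ddot\mu_k,
\qquad \bar u_n=(P_n-\E)\,u(Y,\theta_0).
\]

\begin{theorem}\label{thm:main}
Under {\rm(A1)}, $\hat\theta\to\theta_0$ almost surely. Suppose also that {\rm(A2)} holds and $\E|\xi|^2<\infty$.
\begin{itemize}
\item[\rm(i)] If $s=0$, then $J=J_0+aA^TS^{-1}A$ is positive definite and
\begin{equation}\label{eq:lin}
\hat\theta-\theta_0=J^{-1}\{(1-a)\bar u_n+aA^TS^{-1}(P_n-\E)\xi\}+\op(n^{-1/2}).
\end{equation}
In particular, $\sqrt n(\hat\theta-\theta_0)$ has a centred normal limit.
\item[\rm(ii)] If $s\ne0$ and $\dot\mu$ has rank $q$, there is $c>0$ such that $|\hat\theta-\theta_0|\ge c/\max_{i\le n}|\xi_i|$ with probability tending to one. In particular, $\sqrt n|\hat\theta-\theta_0|\to\infty$ in probability.
\item[\rm(iii)] If $s\ne0$ and $J_0$ is positive definite, put $W=S+aAJ_0^{-1}A^T$ and
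\begin{equation}\label{eq:QP}
\nu_n^*=\operatorname*{argmin}\{s^T\nu+\tfrac12\nu^TW\nu:\ 1+\nu^T\xi_i\ge0\text{ for }i=1,\ldots,n\}.
\end{equation}
Then $\nu_n^*\to0$ and $\sqrt n|\nu_n^*|\to\infty$ in probability, and
\begin{equation}\label{eq:ext}
\hat\theta-\theta_0=aJ_0^{-1}A^T\nu_n^*+\op(|\nu_n^*|).
\end{equation}
If also $\dot\mu$ has rank $q$, then $|\hat\theta-\theta_0|/|\nu_n^*|$ lies between two positive constants with probability tending to one.
\end{itemize}
\end{theorem}

\begin{remark}
The support condition places $\beta_0$ in the interior of $\K$. Then $\xi$ is bounded, $s=0$, and $\beta\{\mu(\theta)\}$ has Jacobian $-S^{-1}A$ at $\theta_0$, so \eqref{eq:lin} is the expansion of \citet[Thm.~1]{DH}. To recover their statement for the present controls, take $\Theta$ to be a small closed ball around $\theta_0$. Our maximizer is eventually interior, and so equals the critical point which they assume to be unique. Part (i) needs neither this uniqueness nor fourth moments. It also covers unbounded controls in a correct model, as in \citet{HMV}.
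\end{remark}

\begin{remark}
When $\E|\xi|^2<\infty$ and $\dot\mu$ has rank $q$, parts (i) and (ii) show that solvability of \eqref{eq:mult} at the single point $\theta_0$ is necessary and sufficient for root-$n$ consistency. The rank condition says that the model can move the controls independently. The programme \eqref{eq:QP} depends on the data only through the convex hull of $\xi_1,\ldots,\xi_n$. No tail regularity and no particular shape of $C_F$ is needed for \eqref{eq:ext}.
\end{remark}

\begin{remark}\label{rem:collapse}
If $C_F=\R^q$, then $D\equiv0$. For every $a<1$ the MHL estimator then has the same limit as the maximum likelihood estimator \citep{White}, so the controls remove none of the asymptotic bias.
\end{remark}

\subsection{A single control parameter}

For $q=1$ we can treat a nonzero defect without assumptions on $\E|\xi|^2$ or $J_0$. Suppose $\E|Z|<\infty$, let $\omega\le\infty$ be the upper endpoint of $C_F$, and put
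\[
\mu^*=\begin{cases}\omega-1/\E(\omega-Z)^{-1},&\omega<\infty,\\ \E Z,&\omega=\infty,\end{cases}
\qquad \kappa(\mu)=\frac1{\omega-\mu},
\]
with $1/\infty=0$. For finite $\omega$ this is the threshold of \citet{HT10,HT15}.

The smallest admissible multiplier is $-\kappa(\mu)$. The derivative of $\lambda\mapsto\E\log\{1+\lambda(Z-\mu)\}$ at that point is negative exactly when $\mu>\mu^*$, and then $\lambda(\mu)=-\kappa(\mu)$. Hence $s\ne0$ if and only if $\mu_0>\mu^*$ or the corresponding inequality holds for $-Z$. By symmetry we consider only the first case.

Write $\kappa_0=\kappa(\mu_0)$ and $Z_{(n)}=\max_{i\le n}Z_i$, and define
\[
\Delta_n=\frac1{Z_{(n)}-\mu_0}-\kappa_0,\qquad
G(r)=\Pr\Big(Z\ge\mu_0+\frac1{\kappa_0+r}\Big)\quad(r>0).
\]

\begin{theorem}\label{thm:scalar}
Assume {\rm(A1)}, {\rm(A2)}, $q=1$, $\E|Z|<\infty$, $\mu_0>\mu^*$ and $\dot\mu\ne0$. Then $J=J_0+a\kappa_0^2\dot\mu^T\dot\mu$ is positive definite and
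\begin{equation}\label{eq:scalar}
\hat\theta-\theta_0=J^{-1}\{(1-a)\bar u_n-a\dot\mu^T\Delta_n\}+\op(n^{-1/2}+\Delta_n).
\end{equation}
The sequence $\sqrt n(\hat\theta-\theta_0)$ has a centred normal limit if and only if $G(r)/r^2\to\infty$ as $r\downarrow0$.

Suppose further that $G(r)\sim cr^\alpha$ with $c>0$. Let $U\sim\mathrm N\{0,\mathrm{Var}\,u(Y,\theta_0)\}$, and let $\mathcal E$ be an independent standard exponential variable. Then
\begin{align*}
\sqrt n(\hat\theta-\theta_0)&\overset d\to(1-a)J^{-1}U&&\text{if }\alpha<2,\\
\sqrt n(\hat\theta-\theta_0)&\overset d\to J^{-1}\{(1-a)U-a\dot\mu^T(\mathcal E/c)^{1/2}\}&&\text{if }\alpha=2,\\
n^{1/\alpha}(\hat\theta-\theta_0)&\overset d\to-aJ^{-1}\dot\mu^T(\mathcal E/c)^{1/\alpha}&&\text{if }\alpha>2.
\end{align*}
\end{theorem}

\begin{remark}
For $\omega=\infty$ the condition for normality reads $z^2\Pr(Z\ge z)\to\infty$. When the model overestimates the mean of a variable that is unbounded above, a centred normal limit at rate $\sqrt n$ therefore requires infinite variance. The cases $\alpha\le2$ also show that the second moment in Theorem~\ref{thm:main}(ii) cannot be replaced by any lower moment.
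\end{remark}

\section{The completed hybrid likelihood}\label{sec:comp}

The slow rates arise because empirical likelihood estimates $C_F$ by the convex hull of the sample. Often the range of $g(Y)$ is known, and we can use it instead. Let $C$ be any known closed convex set with $\Pr(Z\in C)=1$, and define
\begin{align*}
\tilde D_n(\mu)&=1+\sup_{\beta\in\K}\{P_n\log\beta^TX-\beta^Tx(\mu)\},\\
\tilde h_n(\theta)&=(1-a)\log L_n^{\rm par}(\theta)-an\tilde D_n\{\mu(\theta)\}.
\end{align*}
The function $\tilde D_n$ is the dual form of a nonparametric likelihood which may put mass at unobserved points of $C$. For scalar $Z$ it is the statistic of \citet{HT10,HT15}, and for finite sample spaces it is compared with empirical likelihood by \citet{GS}. We call $\tilde h_n$ the completed hybrid log-likelihood and write $\tilde\theta$ for a maximizer. The quantities $D,\Gamma,\theta_0$ and $\xi$ now refer to the chosen $C$. If $C=C_F$, the target is the same as that of $\hat\theta$.

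The rate of $\tilde\theta$ requires no further conditions. For its limit distribution, put $\N=\K-\beta_0$ and
\begin{equation}\label{eq:L}
L(\nu)=\nu^Tx_0-\E\log(1+\nu^T\xi),\qquad\nu\in\N.
\end{equation}
This is the loss in \eqref{eq:D} from using $\beta_0+\nu$ in place of $\beta_0$. We use the following condition.
\begin{itemize}
\item[(B)] There are a subspace $T$ of $\operatorname{span}\K$ and $c<\infty$ such that $\E(v^T\xi)^2<\infty$ for $v\in T$, and $\operatorname{dist}(\nu,T)\le cL(\nu)$ for all $\nu\in\N$ near zero.
\end{itemize}
If $\E|\xi|^2<\infty$, then (B) holds with $T=\operatorname{span}\K$.

\begin{theorem}\label{thm:comp}
Assume {\rm(A1)} and {\rm(A2)}.
\begin{itemize}
\item[\rm(i)] We have $\tilde\theta\to\theta_0$ almost surely and $\tilde\theta-\theta_0=\Op(n^{-1/2})$.
\item[\rm(ii)] Suppose that $\lambda(\cdot)$ is differentiable at $\mu_0$ and that {\rm(B)} holds. Put
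\[
\psi(y,\theta)=(1-a)\log f_\theta(y)-a\log\big[1+\lambda\{\mu(\theta)\}^T\{g(y)-\mu(\theta)\}\big]
\]
and $J^*=-\nabla^2\Gamma(\theta_0)$. Then $\nabla\psi(Y,\theta_0)$ has mean zero and finite variance $K^*$, and
\[
\tilde\theta-\theta_0=(J^*)^{-1}P_n\nabla\psi(Y,\theta_0)+\op(n^{-1/2}).
\]
Hence $\sqrt n(\tilde\theta-\theta_0)\overset d\to\mathrm N\{0,(J^*)^{-1}K^*(J^*)^{-1}\}$.
\item[\rm(iii)] If $C$ is polyhedral, the additional assumptions in {\rm(ii)} hold for all $\mu_0$ outside a Lebesgue null set, which depends only on $C$ and the law of $Z$.
\end{itemize}
\end{theorem}

\begin{remark}
Part (ii) is the conclusion of \citet[Thm.~1]{DH}, with the same formulas. Under their support condition and with $C=C_F$, the functions $h_n$ and $\tilde h_n$ eventually agree near $\theta_0$. Part (iii) covers every scalar control and every product of intervals, bounded or not. The null set need not be empty. For example, if $C=[0,\infty)$ and $Z$ has finite variance, then $\lambda(\cdot)$ has a kink at $\E Z$. Part (i) still applies at such points.
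\end{remark}

\section{Examples}\label{sec:ex}

In each example $\Theta$ is a compact set with the stated $\theta_0$ in its interior.

First, fit a log-normal model to standard exponential data, with the mean as control and $a<1$. The maximum likelihood limit has log-mean $-\gamma$, where $\gamma$ is Euler's constant, and log-variance $\sigma^2=\pi^2/6$. Its mean is $\mu_0=\exp(-\gamma+\sigma^2/2)\approx1.278$. Since $D\ge0$, with $D(\mu)=0$ for $\mu\ge1$, this point also maximizes $\Gamma$. We have $Z_{(n)}/\log n\to1$, so \eqref{eq:scalar} gives
\[
(\log n)\{\mu(\hat\theta)-\mu_0\}\overset{\rm pr}\to-\frac a{1-a}\,\mu_0^2\Big(\sigma^2+\frac{\sigma^4}2\Big)\approx-\frac{4.9\,a}{1-a}.
\]
The control pulls the fitted mean towards the true value $1$, but its effect fades at a logarithmic rate.

Second, bounded data do not guarantee a normal limit. Fit the density $\theta y^{\theta-1}$ on $(0,1)$ to data with density $3(1-y)^2$, again controlling the mean. Here $\mu(\theta)=\theta/(1+\theta)$, $\mu^*=1/3$ and $\E\log Y=-11/6$. Since $D'\le\kappa$,
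\[
\Gamma'(\theta)\ge(1-a)\Big(\frac1\theta-\frac{11}6\Big)-\frac a{1+\theta},
\]
with equality for $\theta>1/2$. The right side multiplied by $1+\theta$ has negative derivative. For $0<a<1/5$ its root $\theta_0$ exceeds $1/2$. This root therefore maximizes $\Gamma$, and $\mu_0>\mu^*$. As $G(r)\sim\kappa_0^{-6}r^3$ and $\kappa_0^2\dot\mu=1$, Theorem~\ref{thm:scalar} gives
\[
n^{1/3}(\hat\theta-\theta_0)\overset d\to-\frac aJ\,\mathcal E^{1/3},\qquad J=\frac{1-a}{\theta_0^2}-\frac a{(1+\theta_0)^2}.
\]
By Theorem~\ref{thm:comp}, the completed estimator with $C=[0,1]$ is asymptotically normal at rate $\sqrt n$ around the same $\theta_0$.

Third, take $q$ controls with $Z\sim\mathrm N_q(\E Z,\Omega)$. Assume (A1), (A2) and $\delta=\mu_0-\E Z\ne0$. By Remark~\ref{rem:collapse}, $\xi=X$, $s=(0,\delta^T)^T$ and $J_0$ is positive definite. Solving \eqref{eq:QP}, as is done at the end of Section~\ref{sec:pf1}, gives
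\begin{equation}\label{eq:gauss}
\sqrt{2\log n}\,(\hat\theta-\theta_0)\overset{\rm pr}\to-aJ_0^{-1}\dot\mu^T\frac{\Omega^{-1}\delta}{(\delta^T\Omega^{-1}\delta)^{1/2}}.
\end{equation}

\section{Concluding remarks}

For controls that are expectations, we have replaced the support condition by an exact criterion and described the estimator when that criterion fails. This matters for standard errors and for the focused information criterion of \citet{DH}, both of which presuppose an error of order $n^{-1/2}$ around $\theta_0$. For a single mean, the threshold $\mu^*$ and its mirror image show when this can fail. The completed estimator has that order of error on both sides of the threshold.

Some cases remain open. Our proofs use the separation of data and parameter in \eqref{eq:Dn}. They extend at once to estimating functions $B(\mu)\{g(y)-\mu\}$ with $B(\mu)$ invertible, such as the pair for a mean and a variance, since these have the same empirical likelihood. They do not cover general $m$. For $\hat\theta$ with $\E|\xi|^2=\infty$ we prove only consistency, except in the setting of Theorem~\ref{thm:scalar}. For $q>1$, our expansion under a nonzero defect requires $J_0$ to be positive definite.

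\section*{Supplementary Materials}
The proofs of Theorems~\ref{thm:main}--\ref{thm:comp} follow the references.

\begin{thebibliography}{99}
\bibitem[Borwein and Lewis(1993)]{BL} Borwein, J.~M. and Lewis, A.~S. (1993). Partially-finite programming in $L_1$ and the existence of maximum entropy estimates. \emph{SIAM J. Optim.} 3, 248--267.
\bibitem[Cover and Thomas(2006)]{CT} Cover, T.~M. and Thomas, J.~A. (2006). \emph{Elements of Information Theory}, 2nd ed. Wiley.
\bibitem[D{\ae}hlen and Hjort(2024)]{DH} D{\ae}hlen, I. and Hjort, N.~L. (2024). Model robust hybrid likelihood. arXiv:2409.15975.
\bibitem[D{\ae}hlen et al.(2026)]{DHH} D{\ae}hlen, I., Hjort, N.~L. and Hob{\ae}k Haff, I. (2026). The asymptotic effect of tuning parameters. arXiv:2603.27679.
\bibitem[Deep and Agrawal(2026)]{DA} Deep, V. and Agrawal, S. (2026). Beyond first-order asymptotics in sequential mean testing. arXiv:2606.04520.
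\bibitem[Ferguson(1996)]{Fer} Ferguson, T.~S. (1996). \emph{A Course in Large Sample Theory}. Chapman \& Hall.
\bibitem[Ghosh and Chaudhuri(2019)]{GC} Ghosh, S. and Chaudhuri, S. (2019). Maximum likelihood under constraints: degeneracies and random critical points. arXiv:1910.01396.
\bibitem[Grend\'ar and \v Spitalsk\'y(2014)]{GS} Grend\'ar, M. and \v Spitalsk\'y, V. (2014). Multinomial and empirical likelihood under convex constraints: directions of recession, Fenchel duality, perturbations. arXiv:1408.5621.
\bibitem[Hjort et al.(2018)]{HMV} Hjort, N.~L., McKeague, I.~W. and Van Keilegom, I. (2018). Hybrid combinations of parametric and empirical likelihoods. \emph{Statist. Sinica} 28, 2389--2407.
\bibitem[Honda and Takemura(2010)]{HT10} Honda, J. and Takemura, A. (2010). An asymptotically optimal bandit algorithm for bounded support models. \emph{Proc. COLT 2010}, 67--79.
\bibitem[Honda and Takemura(2015)]{HT15} Honda, J. and Takemura, A. (2015). Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. \emph{J. Mach. Learn. Res.} 16, 3721--3756.
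\bibitem[Mignot(1976)]{Mig} Mignot, F. (1976). Contr\^ole dans les in\'equations variationelles elliptiques. \emph{J. Funct. Anal.} 22, 130--185.
\bibitem[Owen(2001)]{Owen} Owen, A.~B. (2001). \emph{Empirical Likelihood}. Chapman \& Hall/CRC.
\bibitem[Rockafellar(1970)]{Roc} Rockafellar, R.~T. (1970). \emph{Convex Analysis}. Princeton University Press.
\bibitem[Schennach(2007)]{Sch} Schennach, S.~M. (2007). Point estimation with exponentially tilted empirical likelihood. \emph{Ann. Statist.} 35, 634--672.
\bibitem[Shekhar and Agrawal(2026)]{SA} Shekhar, S. and Agrawal, S. (2026). Dual representation of minimum divergence under integral constraints. arXiv:2603.21027.
\bibitem[van de Geer(2000)]{vdG} van de Geer, S. (2000). \emph{Empirical Processes in M-Estimation}. Cambridge University Press.
\bibitem[van der Vaart and Wellner(1996)]{VW} van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
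\bibitem[White(1982)]{White} White, H. (1982). Maximum likelihood estimation of misspecified models. \emph{Econometrica} 50, 1--25.
\end{thebibliography}

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\centerline{\large\bf Supplementary material}
\medskip

We begin with two lemmas on the nonparametric factor and then prove the theorems in order. The letter $c$ denotes positive constants which may change from line to line.

\section{The empirical likelihood function}

Inequality \eqref{eq:KT} below is the Kuhn--Tucker condition known from log-optimal portfolios \citep[Ch.~16]{CT}.

\begin{lemma}\label{lem:dual}
For $\mu\in\operatorname{int}C$, the supremum in \eqref{eq:D} is attained at a unique $\beta(\mu)$. It satisfies $\beta(\mu)^Tx(\mu)=1$, $\beta(\mu)^TX>0$ a.s., and
\begin{equation}\label{eq:KT}
\E\{\beta^TX/\beta(\mu)^TX\}\le\beta^Tx(\mu)\qquad\text{for all }\beta\in\K.
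\end{equation}
On $\operatorname{int}C$ the function $D$ is convex and continuously differentiable, and $-\nabla D(\mu)$ is the vector $\lambda(\mu)$ of the last $q$ coordinates of $\beta(\mu)$. Almost surely, $\tilde D_n$ and $\nabla\tilde D_n$ converge to $D$ and $\nabla D$ locally uniformly on $\operatorname{int}C$. If $C=C_F$, the same holds for $D_n$.
\end{lemma}

\begin{proof}
Choose a closed ball of radius $r$ around $\mu$ inside $\operatorname{int}C$. If $\beta\in\K$ has last coordinates $\lambda$, then $\beta^Tx(\mu)\ge r|\lambda|$. Optimizing over scale therefore reduces \eqref{eq:D} to maximizing $\E\log\beta^TX$ over the compact set $\{\beta\in\K:\beta^Tx(\mu)=1\}$. This function is upper semicontinuous by Fatou's lemma, zero at $(1,0,\ldots,0)^T$, and strictly concave where finite. Existence, uniqueness and positivity follow. Comparing $\beta(\mu)$ with $\beta(\mu)+\epsilon\beta$ and letting $\epsilon\downarrow0$ gives \eqref{eq:KT} by monotone convergence.

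As a supremum of affine functions, $D$ is convex, and $-\lambda(\mu)$ is a subgradient. The map $\beta(\cdot)$ is locally bounded, and hence continuous by upper semicontinuity and uniqueness. A convex function with a continuous selection of subgradients is continuously differentiable. The same facts apply to the empirical distribution, once the sample is not in a hyperplane. They give differentiability of $\tilde D_n$ on $\operatorname{int}C$, and of $D_n$ inside the sample's convex hull.

The strong law at $\beta(\mu)$ gives $\liminf\tilde D_n(\mu)\ge D(\mu)$, and clearly $D_n\ge\tilde D_n$. For the upper bound we use the one-sided uniform strong law \citep[Ch.~16]{Fer}. It states that $\limsup\sup P_n\le\sup\E$ almost surely for an upper semicontinuous family with compact index set and an integrable upper bound. Applied to $\log\{1+\lambda^T(Z-\mu)\}$ on the compact set above, it gives $\tilde D_n(\mu)\to D(\mu)$.

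If $C=C_F$, the sample is a.s.\ dense in the support of $Z$, so its convex hull eventually contains the chosen ball. The supremum over $\lambda$ in \eqref{eq:Dn} can then be restricted to $|\lambda|\le1/r$. The expectation is $-\infty$ for multipliers not corresponding to points of $\K$, so the same law gives $D_n(\mu)\to D(\mu)$.

Finally, for differentiable convex functions with a differentiable limit, convergence on a countable dense set implies locally uniform convergence of the functions and their gradients \citep[Thms.~10.8 and 25.7]{Roc}.
\end{proof}

We now centre the dual problem at $\beta_0$. Let $V=\operatorname{span}\K$, and let $\xi_V$ be the orthogonal projection of $\xi$ on $V$. By \eqref{eq:KT}, $\xi_V$ is integrable, and the linear functional $\sigma(\nu)=\nu^Tx_0-\E\,\nu^T\xi$ on $V$ is nonnegative on $\K$. As $\sigma(\beta_0)=0$, it is also nonnegative on $\N$. With $\phi(w)=w-\log(1+w)\ge\frac14\min(w^2,|w|)$, we get
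\begin{equation}\label{eq:growth}
L(\nu)=\sigma(\nu)+\E\,\phi(\nu^T\xi)\ge c\min(|\nu|^2,|\nu|),\qquad\nu\in\N.
\end{equation}
The inequality holds because $\E\min\{(e^T\xi)^2,1\}$ is continuous and positive on the unit sphere.

Put $L_n(\nu)=\nu^Tx_0-P_n\log(1+\nu^T\xi)$. For $y\in\R^{q+1}$ define
\[
R(y)=\sup_{\nu\in\N}\{-L(\nu)-\nu^Ty\},\qquad
\tilde R_n(y)=\sup_{\nu\in\N}\{-L_n(\nu)-\nu^Ty\},
\]
and let $R_n(y)\ge\tilde R_n(y)$ be the second supremum taken over all of $\R^{q+1}$. For $y=x(\mu)-x_0$, substituting $\beta=\beta_0+\nu$ in \eqref{eq:Dn} gives the identity
\begin{equation}\label{eq:id}
D_n(\mu)=P_n\log\beta_0^TX-\lambda_0^T(\mu-\mu_0)+R_n(y).
\end{equation}
The corresponding identities hold for $(\tilde D_n,\tilde R_n)$ and $(D,R)$.

Extend $\beta(\cdot)$ to vectors $x=b\,x(\mu)$, $b>0$, by $\beta[x]=\beta(\mu)/b$. For small $y$, the supremum $R(y)$ is attained at $\nu(y)=\beta[x_0+y]-\beta_0$, and $\nabla R(y)=-\nu(y)$. Since $R\ge0$, we have $L\{\nu(y)\}\le|\nu(y)||y|$. So \eqref{eq:growth} gives, for small $y$,
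\begin{equation}\label{eq:lip}
|\nu(y)|\le c|y|,\qquad L\{\nu(y)\}\le c|y|^2,\qquad R(y)\le c|y|^2.
\end{equation}

The next lemma needs no moment assumption on $\xi$. We avoid the singularity of the logarithm by shrinking towards $\beta_0$, a device from maximum likelihood theory for convex classes \citep{vdG}.

\begin{lemma}\label{lem:unif}
For every $\rho\in(0,1)$ and $\eta\in(0,1)$,
\begin{equation}\label{eq:unif}
\sup_{\nu\in\rho\N}\{|L_n(\nu)-L(\nu)|-\eta L(\nu)\}=\Op(1/n).
\end{equation}
Moreover, $\tilde R_n(0)=\Op(1/n)$, and for every $\epsilon>0$, uniformly for $y$ near zero,
\begin{equation}\label{eq:low}
\tilde R_n(y)\ge R(y)-\epsilon|y|^2-\Op(1/n).
\end{equation}
\end{lemma}

\begin{proof}
The set $B_r=\{\nu\in\rho\N:L(\nu)\le r^2\}$ is compact by \eqref{eq:growth}. Among the bases of its linear span consisting of elements of $B_r$, choose $\nu_1,\ldots,\nu_k$ with the largest absolute determinant. By Cramer's rule, every $\nu\in B_r$ is a combination of these with coefficients in $[-1,1]$.

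On $\rho\N$ we have $\nu^T\xi\ge-\rho$, and $|\log(1+w)|\le c\log(1+|w|)$ for $w\ge-\rho$. The class $\{\log(1+\nu^T\xi):\nu\in B_r\}$ therefore has the envelope
\[
c\sum_{j=1}^k\log(1+|\nu_j^T\xi|).
\]
Since $\log^2(1+|w|)\le\min(w^2,|w|)\le4\phi(w)$ and $k\le q+1$, this envelope has $L_2$ norm at most $cr$, with $c$ independent of $r$.

The class is a monotone transform of part of a $(q+1)$-dimensional vector space, so it is VC-subgraph with index bounded in terms of $q$. For such classes the expected supremum of the empirical process is at most a constant times the $L_2$ norm of the envelope \citep[Thms.~2.6.7 and 2.14.1]{VW}. Thus
\[
\E\sup_{B_r}|L_n-L|\le cr/\sqrt n.
\]
Put $r_j^2=4^jM/n$. If the supremum in \eqref{eq:unif} exceeds $M/n$, then $\sup_{B_{r_j}}|L_n-L|\ge\eta r_j^2/4$ for some $j\ge0$. By Markov's inequality this has probability at most $c\sum_j2^{-j}/(\eta\sqrt M)$, which proves \eqref{eq:unif}.

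By convexity, $-L_n(\nu)\le-2L_n(\nu/2)$. With \eqref{eq:unif} this gives $\tilde R_n(0)=\Op(1/n)$. Next, evaluate the objective at $\rho\nu(y)$ and use $L(\rho\nu)\le\rho L(\nu)$ to obtain
\[
\tilde R_n(y)\ge\rho R(y)-\eta L\{\nu(y)\}-\Op(1/n).
\]
By \eqref{eq:lip}, this implies \eqref{eq:low} when $\rho$ is close to one and $\eta$ is small.
\end{proof}

\section{Proving Theorem 1}\label{sec:pf1}

Consistency and the root-$n$ rate can be treated for both estimators together.

\begin{lemma}\label{lem:rate}
Under {\rm(A1)}, $\tilde\theta\to\theta_0$ a.s., and $\hat\theta\to\theta_0$ a.s.\ if $C=C_F$. If {\rm(A2)} also holds, then $\tilde\theta-\theta_0=\Op(n^{-1/2})$. The same rate holds for $\hat\theta$ if $C=C_F$ and $R_n(0)=\Op(1/n)$.
\end{lemma}

\begin{proof}
For each $\theta\ne\theta_0$ there is $\beta\in\K$ with $\E\log\beta^TX$ finite and
\[
(1-a)\E\log f_\theta(Y)-a\big[1+\E\log\beta^TX-\beta^Tx\{\mu(\theta)\}\big]<\Gamma(\theta_0).
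\]
For this $\beta$, the left side is continuous in $\theta$. Its empirical version converges to it uniformly in $\theta$ and bounds both $h_n/n$ and $\tilde h_n/n$ from above. A finite cover shows that, outside any neighbourhood of $\theta_0$, both criteria are eventually below a constant smaller than $\Gamma(\theta_0)$. At $\theta_0$ they converge to $\Gamma(\theta_0)$ by Lemma~\ref{lem:dual}. This proves consistency.

Under (A2), stationarity of $\Gamma$ reads
\begin{equation}\label{eq:stat}
(1-a)\E\,u(Y,\theta_0)+a\dot\mu^T\lambda_0=0.
\end{equation}
Put $y_t=x\{\mu(\theta_0+t)\}-x_0=At+O(|t|^2)$. By \eqref{eq:id}, \eqref{eq:stat} and Taylor's formula, uniformly over any shrinking neighbourhood of $t=0$,
\begin{align}
\Gamma(\theta_0+t)-\Gamma(\theta_0)&=-\tfrac12t^TJ_0t-aR(y_t)+o(|t|^2),\label{eq:Gexp}\\
\frac{h_n(\theta_0+t)-h_n(\theta_0)}n&=(1-a)t^T\bar u_n-\tfrac12t^TJ_0t\notag\\
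&\qquad-a\{R_n(y_t)-R_n(0)\}+\op(|t|^2).\label{eq:hexp}
\end{align}
The second formula also holds for $(\tilde h_n,\tilde R_n)$. Evaluate it at the maximizer, where the left side is nonnegative. Use \eqref{eq:low} with $\epsilon$ small, together with $R_n\ge\tilde R_n$, \eqref{eq:Gexp} and the growth condition in (A2). This yields
\[
0\le\Op(n^{-1/2})|t|-\{c+\op(1)\}|t|^2+\Op(1/n),
\]
and hence $t=\Op(n^{-1/2})$.
\end{proof}

\subsection{Proof of Theorem 1}

Consistency is part of Lemma~\ref{lem:rate}. Assume now (A2) and $\E|\xi|^2<\infty$. Then $S$ is positive definite and $\max_i|\xi_i|=\op(\sqrt n)$.

\emph{Part (i).} Put $g_n=\sqrt n(P_n-\E)\xi$. As $s=0$, expanding the logarithm gives
\[
nL_n(v/\sqrt n)=-v^Tg_n+\tfrac12v^TSv+\op(1)
\]
uniformly for bounded $v$. For bounded $y$, the concave function $-nL_n(v/\sqrt n)-v^Ty$ is zero at the origin and, with high probability, negative on a large sphere. Its supremum is then attained inside that sphere. Hence, uniformly for bounded $y$,
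\[
nR_n(y/\sqrt n)=\tfrac12(y-g_n)^TS^{-1}(y-g_n)+\op(1).
\]
In particular $R_n(0)=\Op(1/n)$, and Lemma~\ref{lem:rate} shows that $\sqrt n(\hat\theta-\theta_0)$ is tight.

Restricting the expectation in \eqref{eq:growth} to large bounded sets of $\xi$ gives $L(\nu)\ge\{\frac12-o(1)\}\nu^TS\nu$ as $\nu\to0$. With \eqref{eq:lip} this implies $R(y)\le\frac12y^TS^{-1}y+o(|y|^2)$. So $J$ is positive definite by \eqref{eq:Gexp} and (A2). By \eqref{eq:hexp}, uniformly for bounded $\tau$,
\[
h_n(\theta_0+\tau/\sqrt n)-h_n(\theta_0)=\tau^T\{(1-a)\sqrt n\,\bar u_n+aA^TS^{-1}g_n\}-\tfrac12\tau^TJ\tau+\op(1).
\]
Comparing the values at $\sqrt n(\hat\theta-\theta_0)$ and at the maximizer of the quadratic proves \eqref{eq:lin}.

\emph{First-order conditions.} Write $\hat t=\hat\theta-\theta_0$ and $\hat\mu=\mu(\hat\theta)$. Let $\hat\beta=(1-\hat\lambda^T\hat\mu,\hat\lambda^T)^T$ be the maximizer in \eqref{eq:Dn} at $\hat\mu$. By Lemma~\ref{lem:dual} it eventually exists, and $\hat\nu=\hat\beta-\beta_0\to0$ a.s. With $w_i=\hat\nu^T\xi_i>-1$, stationarity in $\beta$ gives
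\begin{equation}\label{eq:foc1}
x(\hat\mu)=\frac1n\sum_{i=1}^n\frac{\xi_i}{1+w_i}.
\end{equation}
Stationarity in $\theta$ gives $(1-a)P_nu(Y,\hat\theta)+a\mu'(\hat\theta)^T\hat\lambda=0$. Subtracting \eqref{eq:stat} and expanding, we find
\begin{equation}\label{eq:foc2}
J_0\hat t=(1-a)\bar u_n+aA^T\hat\nu+\op(|\hat t|),\qquad A^T\hat\nu=\dot\mu^T(\hat\lambda-\lambda_0).
\end{equation}
These two equations do not use the second moment of $\xi$.

Suppose from now on that $s\ne0$. On the event $|\hat\nu|\max_i|\xi_i|\le\frac12$, equation \eqref{eq:foc1} gives $|x(\hat\mu)-P_n\xi|\le2|\hat\nu|P_n|\xi|^2$. The right side tends to zero and the left side to $|s|$. Therefore
\begin{equation}\label{eq:big}
\Pr\big(|\hat\nu|\max_i|\xi_i|>\tfrac12\big)\to1,\qquad\text{and so}\qquad n^{-1/2}=\op(|\hat\nu|).
\end{equation}

\emph{Part (ii).} The form of $\hat\beta$ gives $|\hat\nu|\le c(|\hat\lambda-\lambda_0|+|\hat t|)$. If $\dot\mu$ has rank $q$, then \eqref{eq:foc2} implies $|\hat\nu|\le c|\hat t|+\Op(n^{-1/2})$ with probability tending to one. By \eqref{eq:big},
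\begin{equation}\label{eq:comp}
\Pr(|\hat t|\ge c|\hat\nu|)\to1
\end{equation}
for some $c>0$. Combined with \eqref{eq:big}, this proves (ii).

\emph{Part (iii).} We show that \eqref{eq:foc1} is an approximate Kuhn--Tucker condition for \eqref{eq:QP}. Since $J_0$ is invertible, \eqref{eq:foc2} and \eqref{eq:big} give
\begin{equation}\label{eq:tnu}
\hat t=aJ_0^{-1}A^T\hat\nu+\op(|\hat\nu|).
\end{equation}
Insert $(1+w)^{-1}=1-w+w^2/(1+w)$ in \eqref{eq:foc1}, and put
\[
p_i=\frac{w_i^2}{n(1+w_i)}\ge0,\qquad I=\{i:w_i<-\tfrac12\}.
\]
Because $\hat\nu\to0$ and $\E|\xi|^2<\infty$, we have $\epsilon_n=P_n\{|\xi|^2\min(|\hat\nu||\xi|,1)\}=\op(1)$. For $w\ge-\frac12$ it holds that $w^2/(1+w)\le2|w|\min(|w|,1)$, while $|\hat\nu||\xi_i|>\frac12$ for $i\in I$. Consequently
\[
\sum_{i\notin I}p_i|\xi_i|\le2\epsilon_n|\hat\nu|,\qquad
\sum_{i\in I}p_i(1+w_i)=\frac1n\sum_{i\in I}w_i^2\le2\epsilon_n|\hat\nu|^2.
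\]
By \eqref{eq:tnu}, $x(\hat\mu)=x_0+aAJ_0^{-1}A^T\hat\nu+\op(|\hat\nu|)$. By \eqref{eq:big}, $P_n\xi=\E\xi+\op(|\hat\nu|)$. Thus \eqref{eq:foc1} becomes
\[
s+W\hat\nu=\sum_{i\in I}p_i\xi_i+\op(|\hat\nu|).
\]
Feasibility of $\nu_n^*$ gives $\xi_i^T(\nu_n^*-\hat\nu)\ge-(1+w_i)$, and so
\[
(s+W\hat\nu)^T(\nu_n^*-\hat\nu)\ge-2\epsilon_n|\hat\nu|^2-\op(|\hat\nu|)\,|\nu_n^*-\hat\nu|.
\]
Since $\hat\nu$ is feasible in \eqref{eq:QP}, optimality of $\nu_n^*$ gives $(s+W\nu_n^*)^T(\hat\nu-\nu_n^*)\ge0$. Adding the two inequalities,
\[
(\hat\nu-\nu_n^*)^TW(\hat\nu-\nu_n^*)\le\op(|\hat\nu|^2)+\op(|\hat\nu|)\,|\hat\nu-\nu_n^*|.
\]
As $W$ is positive definite, $\hat\nu-\nu_n^*=\op(|\hat\nu|)$. All claims in (iii) now follow from \eqref{eq:big}, \eqref{eq:comp} and \eqref{eq:tnu}.\qed

\subsection{Proof of (\ref{eq:gauss})}

Write $\nu_n^*=(\alpha_n,\gamma_n^T)^T$ and $b_n=\sqrt{2\log n}$. The constraints in \eqref{eq:QP} say that $v_n=-b_n\gamma_n/(1+\alpha_n)$ lies in $Q_n=\{v:\max_iv^TZ_i\le b_n\}$. For each $v$ we have $\max_iv^TZ_i/b_n\to(v^T\Omega v)^{1/2}$ a.s., and by convexity the convergence is uniform on the unit sphere. So $Q_n$ converges in Hausdorff distance to $\{v:v^T\Omega v\le1\}$.

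Hold the first coordinate fixed at $\alpha_n=\op(1)$. The quadratic term in \eqref{eq:QP} then varies by $\op(1/b_n)$ over the feasible set. Hence $v_n$ maximizes $\delta^Tv$ over $Q_n$ up to $\op(1)$, and converges in probability to the unique maximizer $\Omega^{-1}\delta/(\delta^T\Omega^{-1}\delta)^{1/2}$ over the ellipsoid. Finally, $|\hat\nu|\le c|\hat\lambda|$ because $\lambda_0=0$. So $|\nu_n^*|=\Op(|\gamma_n|)=\Op(1/b_n)$, and \eqref{eq:ext} gives the result.\qed

\section{Proving Theorem 2}

Near $\mu_0$ we have $D'=\kappa$ and $D''=\kappa^2$. Hence $J=-\nabla^2\Gamma(\theta_0)$, which is positive definite by (A2). Also $\E|\xi|<\infty$, since $\E|Z|<\infty$ and, for finite $\omega$, $\E(\omega-Z)^{-1}<\infty$.

Put $\kappa_n=1/(Z_{(n)}-\hat\mu)$. The number $-\hat\lambda$ is the root of the increasing function
\[
\chi_n(k)=P_n\frac{Z-\hat\mu}{1-k(Z-\hat\mu)}
\]
on the interval where all denominators are positive. The upper endpoint of that interval is $\kappa_n$.

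Fix $\epsilon\in(0,1)$ and put $k_n=\epsilon\kappa(\hat\mu)+(1-\epsilon)\kappa_n$, which tends to $\kappa_0$. For large $n$ and all $i\le n$,
\[
1-k_n(Z_i-\hat\mu)\ge\epsilon\{1-\kappa(\hat\mu)(Z_i-\hat\mu)\}\ge c\epsilon\,\beta_0^TX_i.
\]
The terms of $\chi_n(k_n)$ are therefore bounded by $c|\xi_i|/\epsilon$. They converge to $(Z_i-\mu_0)/\beta_0^TX_i$ uniformly over bounded sets of $\xi_i$. Truncation and the strong law give
\[
\chi_n(k_n)\to\E\{(Z-\mu_0)/\beta_0^TX\}<0\quad\text{a.s.},
\]
where the sign follows from $\mu_0>\mu^*$. So eventually $k_n<-\hat\lambda<\kappa_n$. Direct calculation shows that $\kappa_n-\kappa(\hat\mu)=\Delta_n\{1+o(1)\}$, both for finite and for infinite $\omega$. As $\epsilon$ was arbitrary,
\[
\hat\lambda-\lambda_0=-\kappa_0^2\dot\mu\hat t-\Delta_n+o(|\hat t|+\Delta_n).
\]
Substitution in \eqref{eq:foc2} proves \eqref{eq:scalar}.

For $r>0$,
\begin{equation}\label{eq:tail}
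\Pr(\Delta_n>r)=\{1-G(r)\}^n+o(1),
\end{equation}
where the error, due to the event $Z_{(n)}\le\mu_0$, is uniform in $r$. Since $G$ is monotone, $\sqrt n\Delta_n\to0$ in probability if and only if $G(r)/r^2\to\infty$. In that case \eqref{eq:scalar} gives the normal limit.

Conversely, suppose $\sqrt n\hat t$ has a centred normal limit. As $\dot\mu\ne0$, equation \eqref{eq:scalar} shows that $\sqrt n\Delta_n$ is tight. Along any subsequence where $(\sqrt n\bar u_n,\sqrt n\Delta_n)$ converges in distribution, the second limit is nonnegative. By \eqref{eq:scalar} it is also a linear combination of two centred normal variables, so it has mean zero and must vanish. Thus $\sqrt n\Delta_n\to0$ in probability.

If $G(r)\sim cr^\alpha$, then \eqref{eq:tail} gives $n^{1/\alpha}\Delta_n\overset d\to(\mathcal E/c)^{1/\alpha}$. This settles $\alpha\ne2$. For $\alpha=2$ it remains to prove independence. Fix $r>0$. The event $B_n=\{Z\ge\mu_0+1/(\kappa_0+r/\sqrt n)\}$ has probability $O(1/n)$. Given that no observation falls in $B_n$, the observations are independent with law $F(\cdot\mid B_n^c)$. By the Cauchy--Schwarz inequality and uniform integrability, this conditioning changes the mean of the score by $o(n^{-1/2})$ and its variance by $o(1)$. The Lindeberg theorem therefore gives $\sqrt n\bar u_n\overset d\to U$ conditionally as well, which proves the joint convergence.\qed

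\section{Proving Theorem 3}

The main step is to show that $\tilde R_n$ is locally a random translate of $R$. Let $\xi_T$ be the orthogonal projection of $\xi$ on the subspace $T$ in (B), and now put $g_n=\sqrt n(P_n-\E)\xi_T$.

\begin{lemma}\label{lem:shift}
Under {\rm(B)}, uniformly for bounded $y$,
\[
n\tilde R_n(y/\sqrt n)=nR\{(y-g_n)/\sqrt n\}+\op(1).
\]
\end{lemma}

\begin{proof}
Both sides involve suprema over $\N$ of concave functions vanishing at zero. Restricting such a supremum to $\rho\N$, with $\rho<1$, reduces it by at most the factor $\rho$. The right side is $\Op(1)$ by \eqref{eq:lip}. It therefore suffices to prove the claim for the restricted suprema and then let $\rho\uparrow1$.

By \eqref{eq:growth} and \eqref{eq:unif} with $\eta=\frac12$, both objectives are negative on $\rho\N$ outside $B=\{\nu\in\rho\N:nL(\nu)\le M\}$, with probability arbitrarily close to one when $M$ and $n$ are large. So it is enough to show that
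\begin{equation}\label{eq:goal}
\sup_{\nu\in B}|n\{L_n(\nu)-L(\nu)\}+\sqrt n\,\nu^Tg_n|=\op(1).
\end{equation}

Write $\nu\in B$ as $\nu'+\nu''$, with $\nu'\in T$ and $\nu''\in V\cap T^\perp$. Then $|\nu'|\le c/\sqrt n$ by \eqref{eq:growth}, and $|\nu''|\le c/n$ by (B). We have
\[
\log(1+\nu^T\xi)=\nu'^T\xi+\nu''^T\xi-\tfrac12(\nu'^T\xi)^2+r_\nu,\qquad r_\nu=\tfrac12(\nu'^T\xi)^2-\phi(\nu^T\xi).
\]
For $w'+w''\ge-\rho$,
\[
\phi(w'+w'')\le c\min\{(w'+w'')^2,|w'+w''|\}\le c(w'^2+|w''|).
\]
Hence $n\sup_B|r_\nu|\le c(|\xi_T|^2+|\xi_V|)$, which is integrable. For each fixed $\xi$, $n\sup_B|r_\nu|\to0$. Dominated convergence gives $n\E\sup_B|r_\nu|\to0$.

Now apply $n(P_n-\E)$ to the four terms of the expansion. The first gives $\sqrt n\,\nu^Tg_n$. The second and third are $\op(1)$ uniformly on $B$, by the laws of large numbers for $\xi_V$ and $\xi_T\xi_T^T$. The fourth is $\op(1)$ uniformly by the bound just proved. This establishes \eqref{eq:goal}.
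\end{proof}

\subsection{Proof of Theorem 3}

Part (i) is contained in Lemma~\ref{lem:rate}.

\emph{Part (ii).} Differentiability of $\lambda$ at $\mu_0$ makes $\beta[x]$ differentiable at $x_0$. Write $-H$ for its derivative. Then $H$ is the Hessian of $R$ at zero, so it is symmetric, $\nu(y)=-Hy+o(|y|)$, and $R(y)=\frac12y^THy+o(|y|^2)$. By \eqref{eq:Gexp} and (A2), $J^*=J_0+aA^THA$ is positive definite.

By (B) and \eqref{eq:lip}, $\operatorname{dist}\{\nu(y),T\}=O(|y|^2)$. The range of $H$ therefore lies in $T$, and $H\xi=H\xi_T$ is square integrable. The argument of the second logarithm in $\psi$ is $\beta\{\mu(\theta)\}^TX$, so
\[
\nabla\psi(Y,\theta_0)=(1-a)u(Y,\theta_0)+aA^TH\xi.
\]
To find the mean, note that $\sigma\{\nu(y)\}\ge0$ for all small $y$, which forces $\sigma(Hy)=0$ for all $y$. That is, $\E H\xi=Hx_0$. Differentiating $\beta[bx_0]=\beta_0/b$ gives $Hx_0=\beta_0$. As $A^T\beta_0=\dot\mu^T\lambda_0$, equation \eqref{eq:stat} shows that $\E\nabla\psi(Y,\theta_0)=0$.

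Lemma~\ref{lem:shift} and \eqref{eq:hexp} now give, uniformly for bounded $\tau$,
\[
\tilde h_n(\theta_0+\tau/\sqrt n)-\tilde h_n(\theta_0)=\sqrt n\,\tau^TP_n\nabla\psi(Y,\theta_0)-\tfrac12\tau^TJ^*\tau+\op(1).
\]
Since $\sqrt n(\tilde\theta-\theta_0)$ is tight, the expansion follows as in Theorem~\ref{thm:main}(i).

\emph{Part (iii).} The gradient of a convex function is differentiable almost everywhere \citep{Mig}, so only (B) needs attention. If $C$ is polyhedral, then $\K$ has finitely many faces. Let $\mathcal F$ be the face with $\beta_0$ in its relative interior, and take $T=\operatorname{span}\mathcal F$. For $v\in T$ we have $\beta_0\pm\epsilon v\in\K$ for some $\epsilon>0$. Thus $v^T\xi$ is bounded and $\sigma(v)=0$. It follows that $x_0-\E\xi_V$ belongs to the convex cone
\[
\mathcal F'=\{y\in T^\perp:\ y^T\beta\ge0\text{ for all }\beta\in\K\}.
\]
Suppose it is an interior point of $\mathcal F'$ relative to $T^\perp$. Then $\sigma(\nu)\ge y^T\nu$ for all $\nu\in\N$ and all small $y\in T^\perp$. Hence $L(\nu)\ge\sigma(\nu)\ge c\operatorname{dist}(\nu,T)$, and (B) holds.

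It remains to show that the other points form a null set. Let $x$ range over the positive multiples of the vectors $x(\mu)$, $\mu\in\operatorname{int}C$, and define $\xi$ using $\beta[x]$. Call $x$ exceptional for $\mathcal F$ if $\beta[x]$ is in the relative interior of $\mathcal F$ and $x-\E\xi_V$ is on the boundary of $\mathcal F'$ in $T^\perp$. These points form a Borel set.

On a translate of $T^\perp$, the objective $\E\log\beta^TX-\beta^Tx$ restricted to $\mathcal F$ does not depend on $x$. All exceptional points in that translate therefore have the same $\beta[x]$, and hence the same $\E\xi_V$. They lie in one translate of the boundary of $\mathcal F'$, which is null in $T^\perp$, and empty if $T^\perp=\{0\}$. By Fubini's theorem the exceptional set is null in $\R^{q+1}$. It is invariant under positive scaling, so its section with first coordinate one is null in $\R^q$. Taking the union over the finitely many faces completes the proof.\qed

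\end{document}
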